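# A Sharp Criterion for Multi-Step Proximal-Like Algorithms for EPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study all algorithms for equilibrium problems whose iteration is a fixed finite list of proximal steps and convex combinations, possibly with memory. To each consistent algorithm of this kind we attach a number $\kappa$, computed by linear algebra. The problems are solvable, pseudomonotone, Lipschitz-type continuous and hypomonotone equilibrium problems in a Hilbert space, with the usual convexity and semicontinuity properties. If $\kappa>0$ and the stepsize is a sufficiently small constant, the algorithm converges weakly on every such problem, and its best residual is $O(n^{-1/2})$. A Halpern version converges strongly, and strong pseudomonotonicity gives a linear rate. If $\kappa<0$, the algorithm diverges on a rotation of the plane for all small stepsizes. If $\kappa=0$, the worst-case residual is at least of order $n^{-1/4}$. Hence plane rotations alone decide which algorithms have the small-stepsize guarantees of the extragradient method, although constraints can destroy Fejér monotonicity. Hypomonotonicity is automatic for monotone or smooth bifunctions and for Lipschitz variational inequalities. We show that it cannot be omitted in general, and we remove it for the unrelaxed threshold of the Anh–Hieu algorithm with any number of steps.

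**Keywords:** proximal-like method, extragradient method, equilibrium problem, multi-step method, convergence criterion.

**AMS Subject Classification:** 65J15; 47H05; 47J25; 65K15; 90C33.

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$, and $f:C\times C\to\mathbb R$ vanishes on the diagonal. The equilibrium problem (EP) asks for $x^*\in C$ with
$$f(x^*,y)\ge0,\quad\forall y\in C. \tag{1.1}$$
We write $EP(f,C)$ for the set of such points. The choice $f(x,y)=\langle F(x),y-x\rangle$ gives the variational inequality problem (VIP) for an operator $F$.

Repeating the step $x\mapsto prox_{\rho f(x,\cdot)}(x)$ does not solve monotone problems in general. Korpelevich [9] repaired this for VIPs by a second step, and her extragradient method was carried over to EPs in [7, 14]. Zykina and Melenchuk [21] inserted a third step; see also [12]. Anh and Hieu [2] then studied the algorithm
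$$\begin{cases}y_n=prox_{\lambda_nf(x_n,\cdot)}(x_n),\quad z_n=prox_{\rho_nf(y_n,\cdot)}(y_n),\\ x_{n+1}=\alpha_nx_n+(1-\alpha_n)\,prox_{\rho_nf(z_n,\cdot)}(x_n),\end{cases} \tag{1.2}$$
with $\lambda_n\le\rho_n$. For pseudomonotone Lipschitz-type continuous bifunctions they proved weak convergence of (1.2) and strong convergence of a Halpern variant. They also treated strongly pseudomonotone problems with vanishing stepsizes.

Algorithm (1.2) uses only two operations: proximal steps and convex combinations. So do Popov's method [13], the golden ratio algorithm [1, 8, 11] and many others. Each arrangement has needed its own convergence proof, and the correct parameter range can be hard to find. For example, the averaging parameter of the golden ratio algorithm for VIPs was bounded by $(1+\sqrt5)/2$ in [11] and by $2$ in [1], before the sharp bound $3$ was identified in [17]. This leads to the question of the present paper: *which arrangements of these two operations solve EPs?*

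The closest general results known to us concern either special families or unconstrained problems. Families of extragradient-type methods are analysed in [12, 19], and repeated exploration steps in [6]. Lu [10] explains the behaviour of methods for smooth unconstrained minimax problems by expansions in the stepsize. Ranocha [15] and Ranocha and Ketcheson [16] study when an explicit Runge–Kutta method, without constraints, decreases the norm at every step. For such a method our number $\kappa$ is, up to sign, the leading coefficient in the energy expansion of [16]. These expansions are not available for EPs, because a proximal step can meet a constraint or a kink however small the stepsize is.

We answer the question for algorithms with fixed coefficients and small stepsizes, under the hypotheses of [2] and the hypomonotonicity condition (A6) below. An algorithm must first pass two elementary consistency tests. It then has an explicit index $\kappa$, and *it converges on all these problems with the residual estimate of the extragradient method if and only if $\kappa>0$* (Corollary 1). The number of steps, the memory and the choice of centres and evaluation points are arbitrary.

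The main work is the sufficiency of $\kappa>0$. The usual Fejér argument cannot prove it, since the distance to a solution may increase (Example 2). Instead we rescale a long block of iterations. In the limit the block behaves like a run of the same algorithm on a convex minimization problem. A rigidity lemma shows that such a run either loses speed or moves uniformly along a line, and uniform motion dissipates energy at a rate proportional to $\kappa$. This gives a Lyapunov function that decreases from block to block. The admissible stepsize comes from a compactness argument and is not explicit.

Section 2 collects the assumptions. Sections 3, 4 and 5 prove weak, strong and linear convergence. Section 6 proves sharpness. Section 7 treats (1.2) with any number of steps, without (A6) and with an explicit stepsize. Section 8 computes $\kappa$ in examples.

## 2 Preliminaries

The bifunction $f$ is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. It is *strongly pseudomonotone* with modulus $\gamma>0$ if $f(x,y)\ge0$ implies $f(y,x)\le-\gamma\|x-y\|^2$. We use the following conditions, where $x,y,z$ range over $C$:

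(A1) $f(x,x)=0$ and $f$ is pseudomonotone;

(A2) $f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2$, with $c_1,c_2>0$;

(A3) $f(x,\cdot)$ is convex and lower semicontinuous;

(A4) $EP(f,C)\neq\emptyset$;

(A5) $f(\cdot,y)$ is sequentially weakly upper semicontinuous;

(A6) $f$ is *hypomonotone*: $f(x,y)+f(y,x)\le c_3\|x-y\|^2$, with $c_3\ge0$.

Put $L=c_1+c_2+c_3$. Under (A1), (A3) and (A5), Minty's lemma gives $EP(f,C)=\{x\in C: f(y,x)\le0\ \forall y\in C\}$, so the solution set is closed and convex.

*Remark 1.* Condition (A6) holds if $f$ is monotone. It also holds for $f(x,y)=\langle F(x),y-x\rangle+\varphi(y)-\varphi(x)$ with $F$ Lipschitz continuous. Moreover, it follows from (A2) if $f(x,y)=h(x,y)+\varphi(y)-\varphi(x)$ with $h$ of class $C^1$ near $C\times C$.

To see this, let $\psi(x,y)=f(x,y)+f(y,x)$. Repeated bisection of $[x,y]$ and (A2) give
$$\psi(x,y)\le\sum_j\psi(x_j,x_{j+1})+(c_1+c_2)\|x-y\|^2$$
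for every uniform dyadic partition $(x_j)$. On $[x,y]^2$ the function $\psi$ is $C^1$, symmetric and zero on the diagonal, so its gradient vanishes there. Hence the sum tends to zero as the partition is refined.

For a convex lower semicontinuous $g:C\to\mathbb R$, let $prox_g(w)$ be the minimizer of $g+\frac12\|\cdot-w\|^2$ over $C$.

**Lemma 1.** [4, Proposition 12.26] *If $y=prox_g(w)$, then $g(x)-g(y)\ge\langle w-y,x-y\rangle$ for all $x\in C$.*

**Lemma 2.** *Under (A2) and (A6), $|f(x,y)+f(y,z)-f(x,z)|\le L\operatorname{diam}\{x,y,z\}^2$.*

*Proof.* The lower bound is (A2). For the upper bound, use
$$f(y,z)\le f(y,x)+f(x,z)+c_1\|x-y\|^2+c_2\|x-z\|^2$$
and then (A6). □

**Lemma 3.** (i) (Opial; see [4]) *Let $\Omega\subset\mathcal H$ be nonempty. If $\|x_n-x\|$ converges for each $x\in\Omega$ and all weak sequential cluster points of $\{x_n\}$ lie in $\Omega$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

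(ii) [20] *If $0\le W_{r+1}\le(1-\gamma_r)W_r+\gamma_r\delta_r$, where $\gamma_r\in(0,1)$, $\sum\gamma_r=\infty$ and $\limsup\delta_r\le0$, then $W_r\to0$.*

## 3 General multi-step proximal-like algorithm

A *scheme* is a pair of nonnegative $s\times s$ matrices $\Theta=(\theta_{ij})$ and $A=(a_{ij})$, where the rows of $\Theta$ sum to $1$. Put $a_i=\sum_ja_{ij}$. The algorithm stores $s$ points and overwrites them in turn. For any array $u_n^i$ we write
$$u_n^{ij}=u_n^j\ \text{ if }j<i,\qquad u_n^{ij}=u_{n-1}^j\ \text{ if }j\ge i.$$
This is the most recent value in position $j$ at the moment when $u_n^i$ is computed.

**Algorithm 1 [General MPA].**

**Initialization.** Take $y_0^1,\dots,y_0^s\in C$ and stepsizes $\rho_n>0$.

**Iterative step.** For $n\ge1$ and $i=1,\dots,s$, compute
$$w_n^i=\sum_j\theta_{ij}y_n^{ij},\qquad y_n^i=prox_{\rho_n\sum_ja_{ij}f(y_n^{ij},\cdot)}(w_n^i).$$

A row with $a_i=0$ is a convex combination, $y_n^i=w_n^i$. Such rows can copy old points, so any finite memory is covered.

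Let $\Theta_-$ be the strictly lower triangular part of $\Theta$, and let $\Theta_+=\Theta-\Theta_-$. Split $A$ in the same way. The matrix $P=(I-\Theta_-)^{-1}\Theta_+$ is stochastic. We call the scheme *consistent* if

(C1) $P^n\to\mathbf 1\pi^T$ for some probability vector $\pi$;

(C2) $\tau:=\sum_i\beta_ia_i>0$, where $\beta^T=\pi^T(I-\Theta_-)^{-1}$.

We have $\beta\ge\pi\ge0$ and $\beta^T(I-\Theta_-)=\pi^T=\beta^T\Theta_+$. Therefore $\beta^T\Theta=\beta^T$, and every array satisfies
$$\sum_i\beta_i\Big(u_n^i-\sum_j\theta_{ij}u_n^{ij}\Big)=\sum_i\pi_i(u_n^i-u_{n-1}^i). \tag{3.1}$$

Consistency is necessary if the stored points are always to converge to a common solution. Indeed, $f=0$ gives $y_n=P^ny_0$, which forces (C1). If $\tau=0$, then (3.1) shows that $\sum_i\pi_iy_n^i$ never moves, whatever $f$ is. From now on the scheme is consistent.

Since $I-\Theta=(I-\Theta_-)(I-P)$, the kernel of $I-\Theta$ is $\mathbb R\mathbf 1$ and its range is $\beta^\perp$. So the system $(I-\Theta)t=A\mathbf 1-\tau\Theta_+\mathbf 1$ has a solution, unique up to an additive constant. The numbers $t_n^i=n\tau+t^i$ satisfy
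$$t_n^i=\sum_j\theta_{ij}t_n^{ij}+a_i. \tag{3.2}$$
They record the total stepsize accumulated by each point. With the lags $\ell_{ij}=t_n^i-t_n^{ij}$, which do not depend on $n$, define the *index* of the scheme by
$$\kappa=\sum_{i,j}\beta_i\big(\theta_{ij}\ell_{ij}^2-2a_{ij}\ell_{ij}\big). \tag{3.3}$$

We fix a row $k$ with $\beta_ka_k>0$. The letter $K$ denotes positive constants that depend only on the scheme and may change from line to line.

The Markov chain with matrix $\Theta$ has a unique stationary distribution. Hence $\mathcal I=\{i:\beta_i>0\}$ is its only recurrent class, and $k$ is accessible from every state.

**Lemma 4.** *There is $\vartheta\in(0,1)$ with the following property. Let $\delta\ge0$, and let nonnegative numbers $u_n^i$ satisfy $u_n^k=0$ and $u_n^i\le\sum_j\theta_{ij}u_n^{ij}+\delta$ for $m<n\le m'$. Then*
$$\max_iu_n^i\le K\big(\vartheta^{n-m}\max_iu_m^i+\delta\big),\qquad m\le n\le m'.$$

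*Proof.* Replace row $k$ of $\Theta$ by zero, call the result $\Theta'$, and put $P'=(I-\Theta'_-)^{-1}\Theta'_+$. This matrix is substochastic, and $u_n\le P'u_{n-1}+K\delta\mathbf 1$. It suffices to show that its spectral radius is less than $1$.

Otherwise the Perron–Frobenius theorem gives a nonzero $u\ge0$ with $P'u=u$, that is, $\Theta'u=u$. The set of indices at which $u$ is maximal is then closed for $\Theta$ and does not contain $k$. This contradicts the accessibility of $k$. □

We call $p=(n,i)$ a *label* and write $y_p=y_n^i$. Let $\mathcal L_n$ be the set of labels with first entry $n-1$ or $n$. Put
$$V_n(x)=\sum_i\pi_i\|y_n^i-x\|^2,$$
$$E_n=\sum_{i,j}\beta_i\Big(\theta_{ij}\|y_n^i-y_n^{ij}\|^2+2a_{ij}\rho_nf(y_n^{ij},y_n^i)\Big),$$
$$S_n=\max_{p,q\in\mathcal L_n}\Big(\|y_p-y_q\|^2+\rho_n|f(y_p,y_q)|\Big).$$
Clearly $|E_n|\le KS_n$. We shall see that $V_n(x^*)\le V_{n-1}(x^*)-E_n$ for solutions $x^*$, but $E_n$ may be negative.

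The next definition describes the limits of rescaled runs. As in performance estimation [18], a convex function is represented only by values and subgradient inequalities.

**Definition 1.** A *model orbit* on an interval $J\subset\mathbb Z$ consists of points $y_n^i$ of some Hilbert space and real numbers $g_n^i$, for $n\in J$. Whenever $n-1,n\in J$, we put $w_n^i=\sum_j\theta_{ij}y_n^{ij}$ and require:

(O1) if $a_i>0$, then $\xi_n^i=(w_n^i-y_n^i)/a_i$ satisfies $g_p\ge g_n^i+\langle\xi_n^i,y_p-y_n^i\rangle$ for every label $p$;

(O2) if $a_i=0$, then $y_n^i=w_n^i$ and $g_n^i\le\sum_j\theta_{ij}g_n^{ij}$. In this case we set $\xi_n^i=0$.

For a model orbit, $E_n$ and $S_n$ are defined with $g_q-g_p$ in place of $\rho_nf(y_p,y_q)$. We also put
$$d_n^i=y_{n-1}^i-y_n^i,\qquad H_n=\sum_i\pi_i\|d_n^i\|^2\le S_n.$$
Averaging (O1), or using (O2), gives
$$g_n^i+a_i\|\xi_n^i\|^2\le\sum_j\theta_{ij}g_n^{ij}. \tag{3.4}$$
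Adding two instances of (O1) gives
$$\langle\xi_p-\xi_q,y_p-y_q\rangle\ge0 \tag{3.5}$$
for any two labels to which (O1) applies.

**Lemma 5.** *Every model orbit satisfies the following estimates, whenever their terms are defined:*

(i) $H_{n-1}-H_n\ge\sum_{i,j}\beta_i\theta_{ij}\|d_n^i-d_n^{ij}\|^2$;

(ii) $S_n\le KS_m$ *for* $n\ge m$.

*Proof.* By (3.5) for the labels $(n-1,i)$ and $(n,i)$, or by (O2), we have $\langle\sum_j\theta_{ij}d_n^{ij}-d_n^i,d_n^i\rangle\ge0$. Equivalently,
$$\|d_n^i\|^2+\sum_j\theta_{ij}\|d_n^i-d_n^{ij}\|^2\le\sum_j\theta_{ij}\|d_n^{ij}\|^2.$$
Together with (3.1), this proves (i). Induction on $i$ also shows that $e_n=\max_i\|d_n^i\|$ is nonincreasing.

Let $D_n$ be the diameter of $\{y_p:p\in\mathcal L_n\}$. We claim that
$$D_n\le Ke_n. \tag{3.6}$$
Note that $\|\xi_n^i\|\le KD_n$ and $\|w_n^i-\sum_j\theta_{ij}y_n^j\|\le e_n$. The function
$$\varphi(x)=\max_{i:\,a_i>0}\{g_n^i+\langle\xi_n^i,x-y_n^i\rangle\}$$
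is convex and $KD_n$-Lipschitz. By (O1), $\varphi(y_n^i)=g_n^i$ when $a_i>0$. Thus, for every $i$,
$$\varphi(y_n^i)+a_i\|\xi_n^i\|^2\le\varphi(w_n^i)\le\sum_j\theta_{ij}\varphi(y_n^j)+KD_ne_n.$$
Multiply by $\beta_i$ and sum. Since $\beta^T\Theta=\beta^T$, we obtain $\|\xi_n^k\|^2\le KD_ne_n$.

Next, (3.5) or (O2) gives $\langle w_n^i-y_n^i-a_i\xi_n^k,y_n^i-y_n^k\rangle\ge0$. Hence
$$\|y_n^i-y_n^k\|\le\|w_n^i-y_n^k\|+a_i\|\xi_n^k\|\le\sum_j\theta_{ij}\|y_n^j-y_n^k\|+e_n+a_i\|\xi_n^k\|.$$
Apply Lemma 4 to the time-independent array $u^i=\|y_n^i-y_n^k\|$, on arbitrarily long intervals. It gives $D_n\le K(e_n+\sqrt{D_ne_n})$, and (3.6) follows.

For $n\ge m$ we now know that $D_n$ and all $\|\xi_n^i\|$ are at most $Ke_m\le K\sqrt{S_m}$. By (O1) in row $k$,
$$g_n^i-g_n^k\ge-KS_m\quad(n\ge m),\qquad|g_n^k-g_{n-1}^k|\le KS_m\quad(n>m).$$
By (3.4), the array $u_n^i=\max\{g_n^i-g_n^k,0\}$ satisfies the hypotheses of Lemma 4 with $\delta=KS_m$. Also $u_m^i\le S_m$. So $|g_n^i-g_n^k|\le KS_m$ for all $n\ge m$, which proves (ii). □

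The next lemma is the central step. It is related in spirit to the asymptotically uniform motion of iterates of averaged mappings [3]. Here we must also determine all intermediate points and all values.

**Lemma 6.** *There is $T>0$, depending only on the scheme, with the following property. If a model orbit on $\mathbb Z$ has bounded $S_n$ and constant $H_n$, then there is a vector $v$ such that $E_n=\kappa\|v\|^2$ and $S_n=T\|v\|^2$ for all $n$.*

*Proof.* By translation, assume that $y_0^k=0$, $g_0^k=0$ and $t_0^k=0$.

*Step 1: the rows in $\mathcal I$.* By Lemma 5(i), $d_n^i=\sum_j\theta_{ij}d_n^{ij}$ for $i\in\mathcal I$. By (3.1), $\sum_i\pi_id_n^i$ is then a constant vector, which we call $\tau v$. Since $\mathcal I$ is closed, for $i\in\mathcal I$ and $r\ge1$ we have
$$d_n^i-\tau v=\sum_j\big((P^r)_{ij}-\pi_j\big)d_{n-r}^j.$$
Let $r\to\infty$. Condition (C1) and boundedness give $d_n^i=\tau v$. Consequently $\xi_n^i=\xi^i$ is independent of $n$ for $i\in\mathcal I$, and (3.1) yields
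$$\sum_i\beta_ia_i\xi^i=\tau v. \tag{3.7}$$

Suppose $\beta_ia_i>0$. Applying (O1) in both directions between $(n-1,i)$ and $(n,i)$ gives $g_{n-1}^i-g_n^i=\tau\langle\xi^i,v\rangle$. Since $S_n$ is bounded, this number is the same for all such $i$. By (3.7) it equals $\tau\|v\|^2$. Summing (3.4) by means of (3.1), we get
$$r\sum_i\beta_ia_i\|\xi^i\|^2\le\sum_i\pi_i(g_0^i-g_r^i)=r\tau\|v\|^2+O(1)\qquad(r\to\infty).$$
With (3.7), this implies $\sum_i\beta_ia_i\|\xi^i-v\|^2\le0$. In particular,
$$\xi_n^k=v,\qquad y_n^k=-n\tau v,\qquad g_n^k=\langle v,y_n^k\rangle.$$

*Step 2: all rows.* Put
$$z_n^i=y_n^i+t_n^iv,\qquad h_n^i=g_n^i-\langle v,y_n^i\rangle.$$
Both arrays vanish in row $k$, and both are bounded because $S_n$ is bounded. Condition (O1) at $(0,k)$ gives $h_n^i\ge0$.

The point $-t_n^iv$ is a convex combination of points $y_m^k$. The same combination of the values $g_m^k$ equals $\langle v,-t_n^iv\rangle$. If $a_i>0$, average (O1) at $(n,i)$ over this combination and use (3.2). The result is
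$$0\le a_ih_n^i\le\Big\langle\sum_j\theta_{ij}z_n^{ij}-z_n^i,\ z_n^i\Big\rangle. \tag{3.8}$$
Hence $\|z_n^i\|\le\sum_j\theta_{ij}\|z_n^{ij}\|$. By (O2) and (3.2), this also holds when $a_i=0$. Lemma 4 with $\delta=0$ and $m\to-\infty$ shows that $z\equiv0$.

Now (3.8) gives $h_n^i=0$ when $a_i>0$. When $a_i=0$, (O2) gives $h_n^i\le\sum_j\theta_{ij}h_n^{ij}$. Lemma 4 therefore shows that $h\equiv0$.

Thus $y_p=-t_pv$ and $g_p=-t_p\|v\|^2$ for all labels. The assertion follows from (3.3), with $T=\max_{p,q\in\mathcal L_n}(|t_p-t_q|^2+|t_p-t_q|)\ge\tau$. □

We shall twice use the following compactness observation. Consider a sequence of labelled configurations, possibly in different Hilbert spaces, in which the point and the value at each fixed label stay bounded. Enumerate the labels. By Gram–Schmidt, we may assume that the $r$-th point lies in the span of the first $r$ coordinate vectors of $\ell^2$. A diagonal subsequence then converges in norm at every label.

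**Lemma 7.** *Let $\kappa>0$. There are an integer $N\ge1$ and a number $\Lambda>0$ such that every model orbit on $\{0,\dots,N+1\}$ satisfies*
$$\sum_{n=1}^NE_n+\Lambda(S_1-S_{N+1})\ge2\max_{1\le n\le N+1}S_n. \tag{3.9}$$

*Proof.* In this proof fix $K\ge1$ such that $|E_n|\le KS_n$ and Lemma 5(ii) hold. Put $\mu=\kappa/(TK)$.

There is an integer $M\ge1$ with the following property: every model orbit on $\{-M-1,\dots,M\}$ with all $S_n\le K$ and $H_{-M}-H_M\le1/M$ satisfies
$$E_0\ge\frac\kappa TS_0-\frac\mu4. \tag{3.10}$$
Otherwise, take a counterexample for each $M$, translate it so that $y_0^k=0$ and $g_0^k=0$, and pass to a limit. Conditions (O1) and (O2) are preserved, so we obtain a model orbit on $\mathbb Z$ with bounded $S_n$. Since each $H$ was nonincreasing, the limiting $H_n$ is constant. But the limit satisfies $E_0\le\kappa S_0/T-\mu/4$, contrary to Lemma 6.

Consider now an orbit on $\{0,\dots,N+1\}$. If $S_1=0$, all terms of (3.9) vanish. Otherwise a rescaling $(y,g)\mapsto(cy,c^2g)$ lets us assume $S_1=1$. Then $S_n\le K$, and $H_n$ is nonincreasing with values in $[0,1]$.

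The numbers $H_{n-M}-H_{n+M}$, for $M<n\le N+1-M$, have sum at most $2M$. So (3.10), shifted to $n$, applies to all but at most $B=2M+2M^2$ indices in $\{1,\dots,N\}$. At these indices, Lemma 5(ii) gives $E_n\ge\mu S_{N+1}-\mu/4$. At the other indices,
$$E_n\ge-K^2\ge\mu S_{N+1}-K^2-\mu K.$$
With $\Lambda=N\mu$, the left side of (3.9) is therefore at least $\frac34N\mu-B(K^2+\mu K)$. This exceeds $2K$ when $N$ is large. □

Fix $N$ and $\Lambda$ as in Lemma 7. For a number $\varepsilon>0$, consider the conditions

(B1) $\rho_nL\le\varepsilon$;

(B2) $|\rho_{n+1}/\rho_n-1|\le\varepsilon$.

For use in Section 4, we allow the centre of the proximal step in row $k$ to be $w_n^k+b_n$, with arbitrary $b_n\in\mathcal H$. Algorithm 1 has $b_n=0$. Put
$$W_m(x)=V_m(x)+\Lambda S_{m+1},\qquad S_m^*=\max_{m<n\le m+N+1}S_n,\qquad b_m^*=\max_{m<n\le m+N+1}\|b_n\|.$$

**Lemma 8.** *Let $\kappa>0$. There is $\varepsilon\in(0,\frac12]$, depending only on the scheme, such that (A1)–(A3), (A6), (B1) and (B2) imply, for all $m\ge0$ and $x\in C$,*
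$$\begin{aligned}W_{m+N}(x)\le{}&W_m(x)-S_m^*+K(b_m^*)^2\\&+2\sum_{n=m+1}^{m+N}\Big(\beta_k\langle b_n,y_n^k-x\rangle+\rho_n\sum_{i,j}\beta_ia_{ij}f(y_n^{ij},x)\Big).\end{aligned} \tag{3.11}$$

*Proof.* Write $b_n^k=b_n$, and $b_n^i=0$ for $i\ne k$. Lemma 1 gives
$$\rho_n\sum_ja_{ij}\big(f(y_n^{ij},x)-f(y_n^{ij},y_n^i)\big)\ge\langle w_n^i+b_n^i-y_n^i,x-y_n^i\rangle. \tag{3.12}$$
Moreover,
$$2\langle w_n^i-y_n^i,x-y_n^i\rangle=\sum_j\theta_{ij}\big(\|y_n^i-y_n^{ij}\|^2+\|y_n^i-x\|^2-\|y_n^{ij}-x\|^2\big).$$
Multiplying (3.12) by $2\beta_i$, summing and using (3.1), we find
$$V_n(x)\le V_{n-1}(x)-E_n+2\beta_k\langle b_n,y_n^k-x\rangle+2\rho_n\sum_{i,j}\beta_ia_{ij}f(y_n^{ij},x). \tag{3.13}$$
It remains to prove that
$$\Phi_m:=\sum_{n=m+1}^{m+N}E_n+\Lambda(S_{m+1}-S_{m+N+1})\ge S_m^*-K(b_m^*)^2. \tag{3.14}$$

We claim that, for some $\varepsilon$, the additional assumption $(b_m^*)^2\le\varepsilon S_m^*$ implies $\Phi_m\ge S_m^*$. Suppose there are counterexamples with $\varepsilon\to0$. Shift each so that $m=0$. Then $S:=S_0^*>0$, since otherwise $\Phi_0=0$. For the labels with $0\le n\le N+1$, define
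$$\tilde y_p=\frac{y_p-y_0^k}{\sqrt S},\qquad g_p=\frac{\rho_1f(y_0^k,y_p)}S.$$
The points $\tilde y_p$ form a set of diameter at most $N+1$. Lemma 2 and (B1) give
$$\Big|\frac{\rho_1f(y_p,y_q)}S-(g_q-g_p)\Big|\le\varepsilon(N+1)^2. \tag{3.15}$$
By (B2), $\rho_n/\rho_1\to1$ on the block. Since $g_0^k=0$ and $S_n\le S$, (3.15) shows that the values $g_p$ stay bounded. Pass to a convergent subsequence.

The limit satisfies (O1), by (3.12) with $x=y_p$, by (3.15), and because $b_n/\sqrt S\to0$. It satisfies (O2) because $f(y_0^k,\cdot)$ is convex. By (3.15), its quantities $E_n$ and $S_n$ are the limits of $E_n/S$ and $S_n/S$. So the right side of (3.9) equals $2$, while the left side is at most $1$. This contradiction proves the claim.

Fix such an $\varepsilon\le\frac12$. If $(b_m^*)^2>\varepsilon S_m^*$, then $\Phi_m-S_m^*\ge-KS_m^*\ge-K\varepsilon^{-1}(b_m^*)^2$. Hence (3.14) holds in both cases. □

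From now on, (B1) and (B2) refer to this $\varepsilon$. We measure accuracy by the usual residual
$$r_n=\|y_n^k-prox_{\rho_nf(y_n^k,\cdot)}(y_n^k)\|.$$

**Theorem 1 [Weak convergence].** *Let the scheme be consistent with $\kappa>0$, and let (A1)–(A6), (B1) and (B2) hold. Then Algorithm 1 satisfies*
$$\sum_{n\ge1}r_n^2\le K\big(V_0(x^*)+S_1\big),\qquad\forall x^*\in EP(f,C).$$
*Suppose also that $\inf\rho_n>0$, or that $\dim\mathcal H<\infty$ and $\sum\rho_n^2=\infty$. Then the sequences $\{y_n^i\}$, $1\le i\le s$, converge weakly to the same point of $EP(f,C)$.*

*Proof.* Let $x^*$ be a solution. Pseudomonotonicity gives $f(y,x^*)\le0$ on $C$, so (3.11) yields
$$W_{m+N}(x^*)\le W_m(x^*)-S_m^*. \tag{3.16}$$
Thus $\sum_nS_n\le NW_0(x^*)$, and $W_{rN}(x^*)$ converges as $r\to\infty$. The diameter of each block of $N$ iterations tends to zero. It follows that $\|y_n^i-x^*\|$ converges, with a limit independent of $i$.

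Put $y=y_n^k$ and $u=prox_{\rho_nf(y,\cdot)}(y)$. Lemma 1 gives $\rho_nf(y,u)\le-r_n^2$. Apply (A2) to the triples $(y_n^{kj},y,u)$, average with the weights $a_{kj}/a_k$, and use (3.12). We obtain
$$\rho_nf(y,u)\ge-a_k^{-1}\sqrt{S_n}\,r_n-\varepsilon S_n-\varepsilon r_n^2.$$
Hence $r_n^2\le KS_n$, and the first assertion follows.

By (3.12), for all $x\in C$,
$$\sum_ja_{kj}f(y_n^{kj},x)\ge-\frac{a_kS_n+(\sqrt{S_n}+\|b_n\|)\|x-y_n^k\|}{\rho_n}, \tag{3.17}$$
where at present $b_n=0$. If $\inf\rho_n>0$, the right side tends to zero. By (A5), every weak cluster point of $\{y_n^k\}$ is then a solution, and Lemma 3(i) applies.

In the other case, $S_n/\rho_n^2\to0$ along a subsequence. By (3.17), a further subsequence converges in norm to a solution. The distance to that solution has a limit, which must be zero. □

In finite dimensions one may take $\rho_n=n^{-a}$ with $0<a\le\frac12$. Conditions (B1) and (B2) then hold from some iteration on, so neither $L$ nor $\varepsilon$ has to be known.

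## 4 Halpern version of the general algorithm

To obtain strong convergence it suffices to anchor a single proximal step.

**Algorithm 2 [Halpern general MPA].**

**Initialization.** Take the data of Algorithm 1, an anchor $u\in C$ and numbers $\alpha_n\in(0,1)$.

**Iterative step.** Proceed as in Algorithm 1, but use the centre $\alpha_nu+(1-\alpha_n)w_n^k$ in row $k$.

We assume that

(B3) $\{\alpha_n\}$ is nonincreasing, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

**Theorem 2 [Strong convergence].** *Let the scheme be consistent with $\kappa>0$. Suppose that (A1)–(A6) and (B1)–(B3) hold and that $\inf\rho_n>0$. Then all sequences $\{y_n^i\}$ of Algorithm 2 converge strongly to the projection $x^\dagger$ of $u$ onto $EP(f,C)$.*

*Proof.* Use Lemma 8 with $b_n=\alpha_n(u-w_n^k)$, $x=x^\dagger$ and $m=rN$. Write $W_m=W_m(x^\dagger)$ and
$$z_r=y_m^k,\qquad d_r=\|z_r-x^\dagger\|,\qquad R=\|u-x^\dagger\|,\qquad\gamma_r=\frac{\beta_k}2\sum_{n=m+1}^{m+N}\alpha_n.$$
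Then $\gamma_r\to0$ and $\sum\gamma_r=\infty$. For $m<n\le m+N+1$, the points $w_n^k$ and $y_n^i$ lie within $K\sqrt{S_m^*}$ of $z_r$. Therefore
$$(b_m^*)^2\le K\gamma_r^2(R^2+d_r^2+S_m^*),$$
$$\langle u-w_n^k,y_n^k-x^\dagger\rangle\le\langle u-x^\dagger,z_r-x^\dagger\rangle-d_r^2+K\sqrt{S_m^*}(R+d_r)+KS_m^*.$$
Insert these bounds into (3.11) and apply Young's inequality to the mixed term. This gives
$$W_{m+N}\le W_m-\big(\tfrac34-K\gamma_r\big)S_m^*+4\gamma_r\big(\langle u-x^\dagger,z_r-x^\dagger\rangle-d_r^2\big)+K\gamma_r^2(R^2+d_r^2).$$
Since $W_m\le2d_r^2+(2+\Lambda)S_m^*$, for all large $r$ we obtain
$$W_{(r+1)N}\le(1-\gamma_r)W_{rN}+\gamma_r\eta_r-\tfrac12S_{rN}^*, \tag{4.1}$$
where
$$\eta_r=4\langle u-x^\dagger,z_r-x^\dagger\rangle-d_r^2+K\gamma_rR^2.$$
The sequence $\{\eta_r\}$ is bounded above. So $\{W_{rN}\}$ is bounded, and hence so is $\{z_r\}$.

Put $\delta_r=\eta_r-S_{rN}^*/(2\gamma_r)$, and suppose that $\delta_r\ge c>0$ along a subsequence. Along it, $S_{rN}^*\le2\gamma_r\eta_r\to0$ and $b_{rN}^*\to0$. We may assume that $z_r\rightharpoonup\bar x$. By (3.17) with $n=rN+1$ and (A5), $\bar x$ is a solution. The characterization of the projection then gives
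$$\limsup\eta_r\le4\langle u-x^\dagger,\bar x-x^\dagger\rangle\le0$$
along this subsequence, a contradiction.

Thus $\limsup\delta_r\le0$, and Lemma 3(ii) gives $W_{rN}\to0$. By (4.1), also $S_{rN}^*\to0$. Hence $y_n^i\to x^\dagger$ for every $i$. □

## 5 The general algorithm for strongly pseudomonotone EPs

**Theorem 3.** *Let the scheme be consistent with $\kappa>0$. Suppose that (A1)–(A4), (A6), (B1) and (B2) hold, and that $f$ is strongly pseudomonotone with modulus $\gamma$. Then the solution $x^*$ and the iterates of Algorithm 1 satisfy*
$$\|y_n^i-x^*\|^2\le K\big(V_0(x^*)+S_1\big)\exp\Big(-\nu\sum_{l=1}^n\min\{1,\gamma\rho_l\}\Big),$$
*where $K,\nu>0$ depend only on the scheme.*

*Proof.* Write $W_m=W_m(x^*)$ and $d=\min_{p\in\mathcal L_{m+1}}\|y_p-x^*\|$. We have $f(y,x^*)\le-\gamma\|y-x^*\|^2$ on $C$. Keeping only the term $n=m+1$ of the sum in (3.11), we get
$$W_{m+N}\le W_m-S_{m+1}-2\tau\gamma\rho_{m+1}d^2.$$
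Also $W_m\le2d^2+(2+\Lambda)S_{m+1}$. With $\nu_0=\min\{\tau,(2+\Lambda)^{-1}\}$, it follows that
$$W_{m+N}\le\big(1-\nu_0\min\{1,\gamma\rho_{m+1}\}\big)W_m.$$
By (B2), $\rho_l\le2^N\rho_{m+1}$ for $m<l\le m+N$. By (3.16), $S_m^*\le W_m$, so $\|y_n^i-x^*\|^2\le KW_m$ for $m\le n\le m+N$. Iterating over $m=0,N,2N,\dots$ proves the estimate with $\nu=\nu_0/(N2^N)$. □

*Remark 2.* A constant stepsize of order $1/L$ gives accuracy $\delta$ after $O((1+L/\gamma)\log(1/\delta))$ iterations. If $\rho_n\to0$, $\rho_{n+1}/\rho_n\to1$ and $\sum\rho_n=\infty$, the theorem applies from some iteration on. As in [2], strong convergence then needs no knowledge of the constants.

## 6 Sharpness of the criterion

Identify $\mathbb R^2$ with $\mathbb C$. For $0<\omega\le1$, consider
$$C=\mathbb R^2,\qquad f_\omega(x,y)=\langle\mathrm i\omega x,y-x\rangle.$$
This monotone problem satisfies (A1)–(A6) with $L=1$, and its only solution is $0$.

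**Theorem 4.** *Apply a consistent scheme to $f_\omega$ with a constant stepsize $\rho$, starting from $y_0^i=1$ for all $i$. Put $h=\rho\omega$. As $h\to0$, uniformly in $n$ and $i$,*
$$\|y_n^i\|^2=(1+O(h))\big(1-\kappa h^2+O(h^4)\big)^n. \tag{6.1}$$
*In particular:*

(i) *if $\kappa<0$, then $\|y_n^i\|\to\infty$ for all sufficiently small $h$;*

(ii) *if $\kappa=0$, then for every $\rho>0$ and all large $n$ there is $\omega$ for which $V_0(0)+S_1\le2$ and $\min_{1\le l\le n}r_l\ge K^{-1}n^{-1/4}$.*

*Proof.* The iteration is $y_n=G(\mathrm ih)y_{n-1}$, where
$$G(z)=(I-\Theta_-+zA_-)^{-1}(\Theta_+-zA_+).$$
By (C1), $G(0)=P$ has the simple eigenvalue $1$, and its other eigenvalues lie in the open unit disc. For small $z$, let $\chi(z)$ be the analytic eigenvalue with $\chi(0)=1$, and let $\Pi(z)$ be its spectral projection. Then $u(z)=\Pi(z)\mathbf 1=\mathbf 1+O(z)$. On the complementary spectral subspace, the powers of $G(z)$ decay geometrically, uniformly for small $z$. Hence
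$$G(z)^n\mathbf 1=\chi(z)^n(\mathbf 1+O(z))$$
uniformly in $n$.

To compute $|\chi(\mathrm ih)|$, consider the particular run $Y_n^i=\chi(z)^nu^i(z)$. It satisfies
$$Y_n^i=\sum_j(\theta_{ij}-za_{ij})Y_n^{ij}.$$
Differentiation shows that $-\partial_zY_n^i|_{z=0}$ solves (3.2). By (3.1), $-\chi'(0)=\tau$, so this solution agrees with $t_n^i$ up to a constant. Thus $Y_1^i-Y_1^{ij}=-z\ell_{ij}+O(z^2)$. For $z=\mathrm ih$ this gives
$$\rho f_\omega(Y_1^{ij},Y_1^i)=-h^2\ell_{ij}+O(h^3),\qquad E_1=\kappa h^2+O(h^3).$$

For the present problem (3.13) is an equality, and $f_\omega(\cdot,0)=0$. So this run satisfies $(|\chi(\mathrm ih)|^2-1)V_0(0)=-E_1$, with $V_0(0)=1+O(h)$. The function $|\chi(\mathrm ih)|^2=\chi(\mathrm ih)\chi(-\mathrm ih)$ is analytic and even in $h$. It therefore equals $1-\kappa h^2+O(h^4)$. This proves (6.1) and (i).

For (ii), choose $h=n^{-1/4}$, and note that $r_l=h\|y_l^k\|$ and $S_1=O(h^2)$. □

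The proof also gives a convenient way to find the index:
$$\chi(z)=1-\tau z+\tfrac12(\tau^2+\kappa)z^2+O(z^3). \tag{6.2}$$
Theorems 1 and 4 yield the announced characterization.

**Corollary 1.** *For a consistent scheme the following statements are equivalent.*

(a) $\kappa>0$.

(b) *There are $\varepsilon,K>0$ such that, for every problem satisfying (A1)–(A6), every constant stepsize $\rho\le\varepsilon/L$ and all starting points, Algorithm 1 converges weakly to a solution and*
$$\min_{1\le l\le n}r_l^2\le\frac{K(V_0(x^*)+S_1)}n,\qquad\forall n\ge1,\ x^*\in EP(f,C).$$

(c) *Statement (b) holds for the rotations $f_\omega$, $0<\omega\le1$.*

**Example 1 [(A6) cannot be omitted].** On $\mathbb R^2$ let $f=\max\{f_1,3f_1\}$. The function $r\mapsto\max\{r,3r\}$ is sublinear, increasing and sign preserving. So $f$ satisfies (A1)–(A5), with $c_1=c_2=3/2$. Consider the scheme
$$y=prox_{4\rho f(x,\cdot)}(x),\qquad z=prox_{\rho f(y,\cdot)}(x),\qquad x^+=prox_{6\rho f(y,\cdot)}(z).$$
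It has $\chi(\zeta)=1-7\zeta+28\zeta^2$, so $\kappa=7$. For $x\ne0$ and $48\rho^2<1$, the three points are
$$y=x-4\rho\mathrm ix,\qquad z=x-3\rho\mathrm iy,\qquad x^+=x-9\rho\mathrm iy.$$
Indeed, these points satisfy $f_1(x,y)<0$, $f_1(y,z)>0$ and $f_1(y,x^+)<0$, and hence the three optimality conditions. We obtain $\|x^+\|^2=(1+9\rho^2+1296\rho^4)\|x\|^2$, so the iteration diverges.

## 7 Mann multi-step algorithm without hypomonotonicity

For algorithms shaped like (1.2), a direct argument avoids (A6). Fix $m\ge1$ and $\lambda_1,\dots,\lambda_m>0$, and put $\sigma=\sum_i\lambda_i$.

**Algorithm 3 [Mann MPA with $m$ exploration steps].**

**Initialization.** Take $x_0\in C$, $\rho_n>0$ and $\alpha_n\in[0,1)$.

**Step 1.** Put $z_0=x_n$, and compute $z_i=prox_{\lambda_i\rho_nf(z_{i-1},\cdot)}(z_{i-1})$ for $i=1,\dots,m$.

**Step 2.** Compute $u_n=prox_{\rho_nf(z_m,\cdot)}(x_n)$ and $x_{n+1}=\alpha_nx_n+(1-\alpha_n)u_n$.

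**Theorem 5.** (i) *Let $\sigma>\frac12$ and put $\mu=\big[8\sigma\big(m+(2\sigma-1)^{-1}\big)\big]^{-1}$. Suppose that (A1)–(A5) hold, that $\limsup\alpha_n<1$ and $\inf\rho_n>0$, and that $\rho_n(c_1+c_2)\le\mu/(4m)$. Then $\{x_n\}$ converges weakly to a solution.*

(ii) *If $\sigma\le\frac12$, $\alpha_n=0$ and $x_0\neq0$, then Algorithm 3 diverges on $f_1$ for all sufficiently small constant stepsizes.*

*Proof.* (i) Fix $n$, and let $D$ be the diameter of $\{z_0,\dots,z_m,u_n\}$. Put
$$\delta=\rho_n(c_1+c_2)D^2,\qquad e_i=z_i-u_n,\qquad\xi_i=\frac{z_{i-1}-z_i}{\lambda_i},\qquad\phi_i=-\rho_nf(z_i,u_n).$$
Apply (A2) to $(z_{i-1},z_i,u_n)$. Combine it with Lemma 1 for $z_i$, tested first at $u_n$ and then at $z_{i-1}$. This gives
$$\phi_i\le\langle\xi_i,e_i\rangle+\delta,\qquad\phi_i\le\phi_{i-1}-\lambda_i\|\xi_i\|^2+\delta. \tag{7.1}$$

We combine these inequalities with the weights from the tight analysis of the proximal point method in [18]. Let $q_i=2\sigma-\lambda_1-\dots-\lambda_i$ and
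$$U_i=\Big(\frac{2\sigma}{q_i}-1\Big)\phi_i+\frac{q_i-\sigma}{q_i^2}\|e_i\|^2.$$
Write $p=q_{i-1}$ and $q=q_i$, so that $\lambda_i=p-q$. Using (7.1) and $e_{i-1}=e_i+\lambda_i\xi_i$, we obtain
$$\begin{aligned}U_{i-1}-U_i+\delta&\ge\Big(\frac{2\sigma}p-1\Big)\lambda_i\|\xi_i\|^2-\frac{2\sigma\lambda_i}{pq}\langle\xi_i,e_i\rangle+\frac{p-\sigma}{p^2}\|e_{i-1}\|^2-\frac{q-\sigma}{q^2}\|e_i\|^2\\&=\frac{\sigma(p+q)-pq}{\lambda_i}\Big\|\frac{e_{i-1}}p-\frac{e_i}q\Big\|^2.\end{aligned}$$
The last coefficient is at least $\sigma$, because $\sigma(p+q)-pq-\sigma\lambda_i=q(2\sigma-p)\ge0$.

Now $U_0=\|e_0\|^2/(4\sigma)$ and $U_m=\phi_m$. Summing over $i$, with $v_i=e_i/q_i$, gives
$$\|e_0\|^2-2\phi_m\ge2\sigma\Big((2\sigma-1)\|v_0\|^2+\sum_{i=1}^m\|v_i-v_{i-1}\|^2\Big)-2m\delta\ge\frac\mu2D^2. \tag{7.2}$$
The last step uses the Cauchy–Schwarz inequality, the bound $D\le4\sigma\max_i\|v_i\|$, and $2m\delta\le\mu D^2/2$.

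For a solution $x^*$, Lemma 1 and (A1) give
$$\|u_n-x^*\|^2\le\|x_n-x^*\|^2-\|e_0\|^2+2\phi_m.$$
Therefore
$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-\tfrac12(1-\alpha_n)\mu D^2.$$
So these distances converge, and $D\to0$ as $n\to\infty$. By Lemma 1 and (7.2),
$$\rho_nf(z_m,x)\ge-\tfrac12D^2-D\|x-u_n\|,\qquad\forall x\in C.$$
Condition (A5) and Lemma 3(i) complete the proof.

(ii) On $f_1$, one iteration multiplies $x_n$ by $\chi(\mathrm i\rho)$, where $\chi(z)=1-z\prod_i(1-\lambda_iz)$. We have $|\chi(\mathrm i\rho)|^2=1+(1-2\sigma)\rho^2+O(\rho^4)$, which settles the case $\sigma<\frac12$. For $\sigma=\frac12$, the coefficient of $\rho^4$ is $\sum_i\lambda_i^2+2\sum_{i<j<l}\lambda_i\lambda_j\lambda_l>0$. □

## 8 Examples

All the schemes below are consistent. Their indices follow from (3.3) or (6.2). Theorems 1–3 apply when $\kappa>0$, and Theorem 4 applies otherwise.

**Example 2 [Convergence without Fejér monotonicity].** Algorithm 3 with constant $\alpha_n=\alpha$ has
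$$\kappa=(1-\alpha)(2\sigma-1+\alpha).$$
Under (A1)–(A6), its threshold is therefore $\sigma=(1-\alpha)/2$.

Take $m=1$, $\alpha\in(0,1)$ and
$$\frac{1-\alpha}2<\sigma<\frac1{2(1+\alpha)}.$$
Apply the algorithm to $f_1$ on the closed upper half-plane, starting from $x_0=(1,2\sigma\rho)$. Then $z_1=(1+2\sigma^2\rho^2,\sigma\rho)$ and $u_0=(1+\sigma\rho^2,0)$. Consequently
$$\|x_1\|^2-\|x_0\|^2\ge2(1-\alpha)\sigma\rho^2\big(1-2(1+\alpha)\sigma\big)>0.$$
The distance to the solution $0$ increases, however small $\rho$ is. Nevertheless $\kappa>0$, so Theorem 1 applies.

**Example 3 [Averages of a divergent iteration].** Let $\mathcal T(x)=prox_{\rho f(x,\cdot)}(x)$ and
$$x_{n+1}=\sum_{j=0}^mp_j\mathcal T^j(x_n),$$
where $(p_j)$ is a probability distribution with positive mean. Here $\chi(z)=\sum_jp_j(1-z)^j$, so $\kappa$ is the variance of $(p_j)$ minus its mean. For instance, $x_{n+1}=\frac12(x_n+\mathcal T^3(x_n))$ has $\kappa=\frac34$.

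**Example 4 [Popov's method with delay].** For an integer $d\ge0$ and a number $b>0$, let
$$x_{n+1}=prox_{\rho f(y_{n-d},\cdot)}(x_n),\qquad y_{n+1}=prox_{b\rho f(y_{n-d},\cdot)}(x_{n+1}).$$
Then $\kappa=2b-2d-1$. Any fixed delay is thus compensated by taking $b>d+\frac12$.

**Example 5 [Golden ratio algorithm].** For $\varphi>1$, let
$$x_n=\frac{(\varphi-1)y_{n-1}+x_{n-1}}\varphi,\qquad y_n=prox_{\rho f(y_{n-1},\cdot)}(x_n).$$
Then $\kappa=(\varphi-1)(3-\varphi)/\varphi^2$. The criterion reproduces the bound $\varphi<3$ found for VIPs in [17].

## 9 Conclusions

For consistent algorithms built from proximal steps and convex combinations with fixed coefficients, one number decides whether the convergence and residual guarantees of the extragradient method hold for small stepsizes under (A1)–(A6). It can be read off from a rotation of the plane. When it is positive, Halpern anchoring gives strong convergence, and strong pseudomonotonicity gives a linear rate.

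Three questions remain open here. The general stepsize bound $\varepsilon$ is not explicit. For $\kappa=0$ we have shown that the rate is lost, but we have not decided which schemes still converge. Finally, inertial extrapolation requires negative entries in $\Theta$ and is not covered.

## References

[1] A. Alacaoglu, A. Böhm and Y. Malitsky. Beyond the golden ratio for variational inequality algorithms. *Journal of Machine Learning Research*, **24**(172):1–33, 2023.

[2] P.N. Anh and D.V. Hieu. Multi-step algorithms for solving EPs. *Mathematical Modelling and Analysis*, **23**(3):453–472, 2018.

[3] J.-B. Baillon, R.E. Bruck and S. Reich. On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces. *Houston Journal of Mathematics*, **4**:1–9, 1978.

[4] H.H. Bauschke and P.L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, New York, 2011.

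[5] K. Burrage and J.C. Butcher. Non-linear stability of a general class of differential equation methods. *BIT*, **20**:185–203, 1980. (Inequality (3.13) is a proximal counterpart of the energy identity used there.)

[6] Y. Fan, Y. Li and B. Chen. Weaker MVI condition: extragradient methods with multi-step exploration. *International Conference on Learning Representations*, 2024.

[7] S.D. Flåm and A.S. Antipin. Equilibrium programming using proximal-like algorithms. *Mathematical Programming*, **78**(1):29–41, 1996.

[8] D.V. Hieu, J.J. Strodiot and L.D. Muu. Modified golden ratio algorithms for solving equilibrium problems. arXiv:1907.04013, 2019.

[9] G.M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, **12**(4):747–756, 1976.

[10] H. Lu. An $O(s^r)$-resolution ODE framework for understanding discrete-time algorithms and applications to the linear convergence of minimax problems. *Mathematical Programming*, **194**:1061–1112, 2022.

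[11] Y. Malitsky. Golden ratio algorithms for variational inequalities. *Mathematical Programming*, **184**:383–410, 2020.

[12] T.P.D. Nguyen, J.J. Strodiot, T.T.V. Nguyen and V.H. Nguyen. A family of extragradient methods for solving equilibrium problems. *Journal of Industrial and Management Optimization*, **11**(2):619–630, 2015.

[13] L.D. Popov. A modification of the Arrow–Hurwicz method for search of saddle points. *Mathematical Notes*, **28**:845–848, 1980.

[14] T.D. Quoc, L.D. Muu and V.H. Nguyen. Extragradient algorithms extended to equilibrium problems. *Optimization*, **57**(6):749–776, 2008.

[15] H. Ranocha. On strong stability of explicit Runge–Kutta methods for nonlinear semibounded operators. *IMA Journal of Numerical Analysis*, **41**:654–682, 2021.

[16] H. Ranocha and D.I. Ketcheson. Energy stability of explicit Runge–Kutta methods for nonautonomous or nonlinear problems. *SIAM Journal on Numerical Analysis*, **58**:3382–3405, 2020.

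[17] S. Soe, M.K. Tam and V. Vetrivel. GRAAL for variational inequalities revisited: sharp parameter range and adaptive step sizes. arXiv:2610.34975, 2026.

[18] A.B. Taylor, J.M. Hendrickx and F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM Journal on Optimization*, **27**(3):1283–1313, 2017.

[19] Q. Tran-Dinh and N. Nguyen-Trung. Revisiting extragradient-type methods. Part 1: Generalizations and sublinear convergence rates. arXiv:2409.16859, 2024.

[20] H.-K. Xu. Iterative algorithms for nonlinear operators. *Journal of the London Mathematical Society*, **66**:240–256, 2002.

[21] A.V. Zykina and N.V. Melen'chuk. A two-step extragradient method for variational inequalities. *Russian Mathematics*, **54**(9):71–73, 2010.
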